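\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{SGD with Coordinate Sampling:\\ A Short Proof of Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leluc and Portier showed that stochastic gradient descent with adaptive coordinate sampling drives the gradient of a smooth non-convex function to zero almost surely, even when the gradient estimates are biased and have unbounded variance. Known proofs at this level of smoothness control a series of noise terms and then exclude oscillations of the gradient norm by contradiction. We give a proof that needs neither step. The Moreau envelope of the squared gradient norm lies within a factor of two of that squared norm, and expanding one square shows that it is an almost supermartingale along the iterates. The full theorem then follows from two one-step inequalities.
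\end{abstract}

\noindent\textbf{Keywords:} stochastic gradient algorithms, coordinate descent, biased gradients, almost sure convergence, Moreau envelope.

\section{Introduction}

Coordinate methods lower the cost of an iteration by changing one entry of the parameter at a time. The saving is especially clear in zeroth-order optimization, where each partial derivative is paid for in function evaluations. To minimize $f:\R^p\to\R$, \citet{leluc2022} study \emph{stochastic coordinate gradient descent} (SCGD),
\[
\theta_{t+1}=\theta_t-\gamma_{t+1}\,g_t^{(\zeta_{t+1})}e_{\zeta_{t+1}},
\]
in which $g_t$ is a possibly biased estimate of $\nabla f(\theta_t)$ and the law of the coordinate $\zeta_{t+1}$ may depend on the past. Their main theorem asserts that $\nabla f(\theta_t)\to0$ almost surely when the sampling probabilities stay away from zero.

As for stochastic gradient descent (SGD), a routine descent estimate gives
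\begin{equation}\label{eq:sum}
\sum_{t\ge0}\gamma_{t+1}\|\nabla f(\theta_t)\|^2<\infty\quad\text{almost surely}.
\end{equation}
Since $\sum_t\gamma_t=\infty$, the gradient tends to zero along a subsequence. The difficulty is to show that its norm has a limit at all. We resolve it with the function
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\min_{y\in\R^p}\big\{\|\nabla f(y)\|^2+L^2\|\theta-y\|^2\big\},
\end{equation}
where $L$ is a Lipschitz constant of $\nabla f$. It satisfies $\frac12\|\nabla f\|^2\le\Phi\le\|\nabla f\|^2$. Its expected increase in one iteration is at most a multiple of the summand in \eqref{eq:sum}, plus a summable error. Hence $\Phi(\theta_t)$ converges, and its limit can only be zero.

\medskip
\noindent\textbf{Contributions.} There are two.

\textit{(i) (Simplicity)} After \eqref{eq:sum}, the usual argument has three stages: proving that the accumulated noise converges, bounding the displacement over many iterations, and deriving a contradiction from repeated crossings of an interval by the gradient norm. We replace all three by a lemma of a few lines and a second use of the theorem that gave \eqref{eq:sum}. Only consecutive iterates are ever compared, and no thresholds, subsequences or cases are introduced.

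\textit{(ii) (Scope)} The one argument proves all three almost sure convergence theorems of \citet[Theorems 1--3]{leluc2022}, with no added hypothesis. It covers the whole range of biases allowed by those statements, including cases where the error series used in the original proof diverges (Appendix~\ref{app:example}). Their non-asymptotic bounds and their analysis of the MUSKETEER policy are separate results, which we do not revisit.

\medskip
\noindent\textbf{Related work.}
The classical reference for $\nabla f(\theta_t)\to0$ under a Lipschitz gradient is \citet{bertsekas2000}, whose crossing argument is adapted by \citet{leluc2022}. The simplest earlier proof that we know is that of \citet{orabona2020} for SGD, extended to momentum methods by \citet{liu2022}. It combines the convergence of a martingale series with a deterministic lemma on sequences, whose proof contains the crossing argument. The general theorem of \citet{li2022} is also proved through martingale convergence and crossings.

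The plan of applying a supermartingale argument twice, to $f$ and then to $\|\nabla f\|^2$, appears in \citet{bottou1998}, where it requires control of third derivatives. Its counterpart in expectation \citep[Corollary 4.12]{bottou2018} assumes that $\|\nabla f\|^2$ has a Lipschitz gradient. We follow that plan and remove the extra regularity by means of \eqref{eq:Phi}.

The envelope construction is due to \citet{moreau1965}, and its one-sided smoothness for non-convex functions is classical \citep{lasry1986}. \citet{davis2019} use the envelope of the \emph{objective} as a Lyapunov function. From them we borrow the step of bounding the envelope at the next iterate using the minimizer attached to the current one. \citet{chen2020} replace a non-smooth squared \emph{norm} by a comparable envelope in contractive stochastic approximation; see \citet{nguyen2026} for almost sure results in that setting. What we add is the choice of $\|\nabla f\|^2$ as the function to be regularized, which we have not seen used for this purpose.

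\medskip
\noindent\textbf{Outline.} Section~\ref{sec:background} describes the algorithms and Section~\ref{sec:main} states the theorems. Appendix~\ref{app:proofs} contains the complete proof. Appendix~\ref{app:additional} gives two complements and states the Robbins--Siegmund theorem, the only convergence result that we quote.

\section{Mathematical Background}\label{sec:background}

\subsection{Notation and problem set-up}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_p$ for the standard basis of $\R^p$, and $u^{(k)}$ for the $k$-th entry of $u$. The matrix $D(k)=e_ke_k^\top$ is the projection on the $k$-th axis.

\medskip
\noindent\textbf{Problem set-up.} The objective $f:\R^p\to\R$ is differentiable and need not be convex. We fix a starting point $\theta_0\in\R^p$, positive learning rates $(\gamma_t)_{t\ge1}$ and positive smoothing parameters $(h_t)_{t\ge1}$. The iterates are adapted to a filtration $(\F_t)_{t\ge0}$, for instance the one they generate, and $\E_t$ stands for $\E[\,\cdot\mid\F_t]$.

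\subsection{Gradient estimates}

At time $t$ the algorithm draws a fresh copy $\xi_{t+1}$ of a random variable $\xi$, independent of $\F_t$. It forms the estimate $g_t=g_{h_{t+1}}(\theta_t,\xi_{t+1})$, where each $g_h$ is a measurable map with values in $\R^p$.

\begin{assumption}[Biased gradient]\label{ass:bias}
For some $c\ge0$, the bound $\|\E[g_h(\theta,\xi)]-\nabla f(\theta)\|\le ch$ holds for all $\theta\in\R^p$ and $h>0$.
\end{assumption}

Unbiased estimates correspond to $c=0$. A bias of order $h$ is typical of finite differences.

\subsection{Coordinate Sampling Policy}

We write both algorithms as
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma_{t+1}S_{t+1}g_t,\qquad
S_{t+1}=\begin{cases}I_p&\text{for SGD},\\ D(\zeta_{t+1})&\text{for SCGD},\end{cases}
\end{equation}
where $\zeta_{t+1}$ is a random index in $\{1,\dots,p\}$. The \emph{coordinate sampling policy} is given by the weights $d_t^{(k)}=\mathbb P(\zeta_{t+1}=k\mid\F_t)$, and we set $\beta_{t+1}=\min_kd_t^{(k)}$. The matrix $D_t=\E_t[S_{t+1}]$ equals $I_p$ for SGD and $\operatorname{Diag}(d_t^{(1)},\dots,d_t^{(p)})$ for SCGD. In both cases it is diagonal with entries in $[0,1]$.

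\begin{assumption}[Conditional independence]\label{ass:indep}
Given $\F_t$, the selection $S_{t+1}$ and the sample $\xi_{t+1}$ are independent.
\end{assumption}

For SGD this holds trivially.

\section{Main Theoretical Results}\label{sec:main}

The assumptions and the three theorems are numbered as in \citet{leluc2022}. That paper also takes $f$ to be of class $C^2$, which we do not need.

\begin{assumption}[Lower bound]\label{ass:lower}
The function $f$ is bounded below by some $f^\star\in\R$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^p$ for some $L>0$.
\end{assumption}

\begin{assumption}[Growth condition]\label{ass:growth}
There are constants $\cL,\sigma^2\ge0$ such that
\[
\E\big[\|g_h(\theta,\xi)\|^2\big]\le2\cL\,(f(\theta)-f^\star)+\sigma^2\qquad\text{for all }\theta\in\R^p,\ h>0.
\]
\end{assumption}

By the \emph{Robbins--Monro condition} we mean $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The first statement concerns updates of all coordinates.

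\begin{theorem}[Biased SGD]\label{th:sgd}
Under Assumptions \ref{ass:bias}--\ref{ass:growth}, the Robbins--Monro condition and $h_t^2=O(\gamma_t)$, the SGD iterates satisfy $\nabla f(\theta_t)\to0$ almost surely.
\end{theorem}

The second concerns policies built from the exact gradient.

\begin{theorem}[Particular SCGD]\label{th:particular}
Under the hypotheses of Theorem~\ref{th:sgd}, the SCGD iterates satisfy $\nabla f(\theta_t)\to0$ almost surely for each of the following policies:
\begin{itemize}
\item[(a)] $\zeta_{t+1}$ maximizes $k\mapsto|\partial_kf(\theta_t)|$;
\item[(b)] for some $q>0$, $d_t^{(k)}\propto|\partial_kf(\theta_t)|^q$ whenever $\nabla f(\theta_t)\neq0$.
\end{itemize}
\end{theorem}

The main theorem allows any adaptive policy that does not neglect a coordinate.

\begin{assumption}[Extended Robbins--Monro condition]\label{ass:rates}
We have $\sum_t\gamma_t^2<\infty$ and, almost surely, $\sum_t\gamma_t\beta_t=\infty$.
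\end{assumption}

\begin{theorem}[General SCGD]\label{th:general}
Let Assumptions \ref{ass:bias}--\ref{ass:rates} hold, with $h_t^2=O(\gamma_t)$ and $\inf_t\beta_t>0$ almost surely. Then the SCGD iterates satisfy $\nabla f(\theta_t)\to0$ almost surely.
\end{theorem}

The lower bound on $(\beta_t)$ may depend on the trajectory, and the iterates may be unbounded.

\begin{remark}[Role of the envelope]
Centered noise of size $\gamma$ can raise the mean of $\|\nabla f\|^2$ by much more than $\gamma^2$, even when $f$ is $C^2$. If $p=1$ and $f'(\theta)=1+|\theta|^{3/2}$ near $0$, a step $\pm\gamma$ from the origin raises $(f')^2$ by at least $2\gamma^{3/2}$, and the Robbins--Monro condition does not make $\gamma_t^{3/2}$ summable. For $\Phi$, the mean increase is at most $L^2\gamma^2$ by Lemma~\ref{lem:envelope}. The envelope serves only in the analysis and is never computed.
\end{remark}

\begin{remark}[Blocks of coordinates]
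The proof applies unchanged to any diagonal $S_{t+1}$ with entries in $[0,1]$ that satisfies Assumption~\ref{ass:indep}, with $\beta_{t+1}$ the smallest diagonal entry of $D_t$. Theorem~\ref{th:general} therefore also covers block updates and, after rescaling $\gamma_t$, uniformly bounded importance weights.
\end{remark}

\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{The envelope of the squared gradient norm}

The minimum in \eqref{eq:Phi} is attained, since the expression in braces is continuous and coercive in $y$. As an infimum of continuous functions of $\theta$, the function $\Phi$ is Borel.

\begin{lemma}[Envelope]\label{lem:envelope}
Under Assumption~\ref{ass:smooth}, for every $\theta\in\R^p$ and every square-integrable random vector $Z$ in $\R^p$,
\begin{gather}
\tfrac12\|\nabla f(\theta)\|^2\le\Phi(\theta)\le\|\nabla f(\theta)\|^2,\label{eq:compare}\\
\E[\Phi(\theta+Z)]\le\Phi(\theta)+2L\,\|\nabla f(\theta)\|\,\|\E[Z]\|+L^2\,\E\big[\|Z\|^2\big].\label{eq:step}
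\end{gather}
\end{lemma}

\begin{proof}
The choice $y=\theta$ gives the upper bound in \eqref{eq:compare}. Now let $y$ attain the minimum at $\theta$. The lower bound follows from
\[
\|\nabla f(\theta)\|^2\le\big(\|\nabla f(y)\|+L\|\theta-y\|\big)^2\le2\Phi(\theta).
\]
Using the same $y$ at the point $\theta+Z$ gives
\[
\Phi(\theta+Z)\le\|\nabla f(y)\|^2+L^2\|\theta-y+Z\|^2=\Phi(\theta)+2L^2(\theta-y)^\top Z+L^2\|Z\|^2 .
\]
Take expectations and use $L\|\theta-y\|\le\Phi(\theta)^{1/2}\le\|\nabla f(\theta)\|$ to obtain \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorems \ref{th:sgd}, \ref{th:particular} and \ref{th:general}}

Put $u_t=\nabla f(\theta_t)$, $b_t=\E_t[g_t]-u_t$, $V_t=f(\theta_t)-f^\star\ge0$ and $Z_{t+1}=\theta_{t+1}-\theta_t$. Assumptions \ref{ass:bias}, \ref{ass:indep} and \ref{ass:growth} give, in this order,
\begin{equation}\label{eq:moments}
\|b_t\|\le ch_{t+1},\qquad
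\E_t[Z_{t+1}]=-\gamma_{t+1}D_t(u_t+b_t),\qquad
\E_t\big[\|Z_{t+1}\|^2\big]\le\gamma_{t+1}^2(2\cL V_t+\sigma^2).
\end{equation}
Since $f$ and $\|\nabla f\|^2$ grow at most quadratically, induction shows that each $\theta_t$ is square-integrable and that all expectations below are finite.

In each theorem we have $\sum_t\gamma_t=\infty$ (in Theorem~\ref{th:general}, because $\beta_t\le1$). The policy enters only through the existence of a possibly random $\beta>0$ such that, almost surely,
\begin{equation}\label{eq:policy}
u_t^\top D_tu_t\ge\beta\|u_t\|^2\qquad\text{for all }t.
\end{equation}
Take $\beta=1$ for Theorem~\ref{th:sgd} and $\beta=\inf_t\beta_t$ for Theorem~\ref{th:general}. For Theorem~\ref{th:particular} take $\beta=p^{-2}$: under either policy, some entry of $u_t$ of largest modulus has weight at least $1/p$, and its square is at least $\|u_t\|^2/p$.

The two steps below share the error term
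\[
\varepsilon_t=c^2\gamma_{t+1}h_{t+1}^2+L\gamma_{t+1}^2(2\cL V_t+\sigma^2).
\]

\medskip
\noindent\textbf{Step 1: the objective.}
Smoothness gives $V_{t+1}\le V_t+u_t^\top Z_{t+1}+\frac L2\|Z_{t+1}\|^2$. Moreover,
\[
2u_t^\top D_t(u_t+b_t)=u_t^\top D_tu_t+(u_t+b_t)^\top D_t(u_t+b_t)-b_t^\top D_tb_t\ge u_t^\top D_tu_t-\|b_t\|^2 .
\]
With \eqref{eq:moments}, this yields
\begin{equation}\label{eq:first}
\E_t[V_{t+1}]\le V_t-\tfrac12\gamma_{t+1}\,u_t^\top D_tu_t+\tfrac12\varepsilon_t .
\end{equation}
Here $\frac12\varepsilon_t$ is $L\cL\gamma_{t+1}^2V_t$ plus a deterministic term that is $O(\gamma_{t+1}^2)$. By the Robbins--Siegmund theorem (Theorem~\ref{th:rs}), almost surely $V_t$ converges and $\sum_t\gamma_{t+1}u_t^\top D_tu_t<\infty$. The boundedness of $(V_t)$ and \eqref{eq:policy} then give
\begin{equation}\label{eq:summable}
\sum_t\varepsilon_t<\infty\qquad\text{and}\qquad\sum_t\gamma_{t+1}\|u_t\|^2<\infty\qquad\text{almost surely}.
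\end{equation}

\medskip
\noindent\textbf{Step 2: the envelope.}
Apply \eqref{eq:step} at $\theta_t$ to the conditional law of $Z_{t+1}$ given $\F_t$. By \eqref{eq:moments} and the inequality $2\|u_t\|\,\|D_t(u_t+b_t)\|\le3\|u_t\|^2+\|b_t\|^2$,
\begin{equation}\label{eq:second}
\E_t[\Phi(\theta_{t+1})]\le\Phi(\theta_t)+3L\gamma_{t+1}\|u_t\|^2+L\varepsilon_t .
\end{equation}
The last two terms are summable by \eqref{eq:summable}, so Theorem~\ref{th:rs} shows that $\Phi(\theta_t)$ converges almost surely. The limit is zero, because $\sum_t\gamma_t=\infty$ whereas
\[
\sum_t\gamma_{t+1}\Phi(\theta_t)\le\sum_t\gamma_{t+1}\|u_t\|^2<\infty .
\]
By \eqref{eq:compare}, $\|\nabla f(\theta_t)\|^2\le2\Phi(\theta_t)\to0$ almost surely. \qed

\section{Additional Results}\label{app:additional}

\subsection{Convergence in mean square}

The same two inequalities also give convergence in expectation; compare \citet[Corollary 4.12]{bottou2018} and \citet[Corollary 3.1]{li2022} for unbiased SGD.

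\begin{proposition}
In Theorems \ref{th:sgd} and \ref{th:particular}, $\E[\|\nabla f(\theta_t)\|^2]\to0$. The same holds in Theorem~\ref{th:general} if $(\beta_t)$ has a deterministic positive lower bound.
\end{proposition}

\begin{proof}
Now \eqref{eq:policy} holds with a constant $\beta$. Take expectations in \eqref{eq:first} and apply Theorem~\ref{th:rs} to the resulting deterministic sequences. Then $\E[V_t]$ is bounded, $\sum_t\E[\varepsilon_t]<\infty$ and $\sum_t\gamma_{t+1}\E[\|u_t\|^2]<\infty$. Treating \eqref{eq:second} in the same way shows that $\E[\Phi(\theta_t)]$ converges. Its limit is zero since $\sum_t\gamma_{t+1}\E[\Phi(\theta_t)]<\infty$, and \eqref{eq:compare} gives the claim.
\end{proof}

\subsection{An example with a divergent error series}\label{app:example}

The deterministic lemmas of \citet[Appendix A.2]{leluc2022} require the convergence of
\begin{equation}\label{eq:series}
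\sum_{t\ge0}\gamma_{t+1}\big(S_{t+1}g_t-D_t\nabla f(\theta_t)\big).
\end{equation}
For the bias, the estimate given in that paper is $\sum_t\gamma_{t+1}^2\|b_t\|^2<\infty$. This does not make $\sum_t\gamma_{t+1}b_t$ converge, and \eqref{eq:series} can in fact diverge. Take $p=1$ and
\[
f(\theta)=\theta^2/2,\qquad g_h(\theta,\xi)=\theta+\min(h,1),\qquad\gamma_t=t^{-2/3},\qquad h_t=t^{-1/3}.
\]
The hypotheses of Theorem~\ref{th:general} hold with $f^\star=0$, $c=L=\beta_t=1$ and $\cL=\sigma^2=2$, yet \eqref{eq:series} is the harmonic series. A crossing argument must therefore handle the bias differently, for instance by counting it with the drift, as the framework of \citet{li2022} permits. In Appendix~\ref{app:proofs} the bias contributes only the summable term $c^2\gamma_{t+1}h_{t+1}^2$.

\subsection{Auxiliary Results}

The following standard consequence of the supermartingale convergence theorem is also the tool with which \citet{leluc2022} obtain \eqref{eq:sum}.

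\begin{theorem}[\citealp{robbins1971}]\label{th:rs}
Let $(X_t)$, $(W_t)$, $(a_t)$ and $(r_t)$ be non-negative integrable sequences adapted to $(\F_t)$. Suppose that, almost surely, $\sum_ta_t<\infty$, $\sum_tr_t<\infty$ and
\[
\E_t[X_{t+1}]\le(1+a_t)X_t-W_t+r_t\qquad\text{for all }t\ge0.
\]
Then, almost surely, $X_t$ converges to a finite limit and $\sum_tW_t<\infty$.
\end{theorem}

\end{document}
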